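# Optimally Robust Learning of Auctions under Generalized Pareto Shape Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the revenue lost when Myerson's auction for $n$ bidders is learned from $m$ contaminated samples per bidder. Values are $\alpha$-strongly regular, that is, concave transforms of a generalized Pareto variable with shape $\xi=1-\alpha$. For every $\xi\in[-1,1)$ we determine the minimax loss for all $n$, $m$ and all contamination radii, up to constants depending only on $\xi$.

The dependence on the number of bidders changes at $\xi=0$ and at $\xi=-2/3$. On clean data, relative loss $\varepsilon$ takes $\Theta(n\varepsilon^{-3/2})$ samples per bidder for $0<\xi<1$. It takes $\Theta(\min\{n^{1+3\xi/2}\varepsilon^{-3/2},\varepsilon^{1/\xi}\})$ for $-2/3<\xi<0$, and $\Theta(\varepsilon^{-3/2})$, as for a single bidder, for $\xi\le-2/3$.

The rates are attained under every matroid constraint by a learner that does not know the radius. For merely regular values ($\xi=1$) such adaptation is impossible: the best efficiency that can be guaranteed over all radii is of exact order $(n/m)^{1/9}$.

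**MSC:** 68Q32, 91B26, 62G35

## 1 Introduction

This paper deals with learning revenue-maximizing auctions from data that may be unreliable. The optimal auction of Myerson (1981) depends on the bidders' value distributions through their upper tails. Few observations fall there, and one large false observation can move an empirically optimal price arbitrarily far.

Cole and Roughgarden (2014) asked how many samples are needed to come within a factor $1-\varepsilon$ of the optimal revenue. They graded the problem by $\alpha$-strong regularity, where $\alpha=0$ gives the regular distributions and $\alpha=1$ those with monotone hazard rate (MHR). The scale continues to $\alpha=2$, the case of concave demand. We answer their question for every $\alpha\in(0,2]$, with and without contamination, and determine when the amount of contamination has to be known.

**Literature:** For one bidder, Dhangwatnotai et al. (2015) introduce the guarded empirical reserve. Huang et al. (2018) obtain the sample complexities $\tilde\Theta(\varepsilon^{-3})$ for regular values and $\tilde\Theta(\varepsilon^{-3/2})$ for MHR and strongly regular ones. Their exponent $3/2$ comes from the quadratic decay of revenue around the optimal price, which we also use. Jin et al. (2026) combine samples with pricing queries.

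For $n$ bidders, the bounds of Cole and Roughgarden (2014) were improved by Devanur et al. (2016) and Guo, Huang and Zhang (2019); see also Feng and Jin (2024) for larger classes. For a single item, Guo, Huang and Zhang prove $\tilde\Theta(n\varepsilon^{-3})$ for regular and $\tilde O(n\varepsilon^{-2})$ for MHR values. Their matching MHR lower bound uses discrete distributions. For continuous ones it is $\tilde\Omega(n\varepsilon^{-3/2})$ when $\varepsilon$ is sufficiently small. To our knowledge, the best upper bounds for strongly regular bidders are the inherited ones: $\tilde O(n\varepsilon^{-3})$ for $\alpha<1$ and $\tilde O(n\varepsilon^{-2})$ for $\alpha\ge1$.

Guo, Jordan and Zampetakis (2021) allow the sampling distributions to be at Kolmogorov distance $\eta$ from the true ones. For a single item they obtain losses $\tilde O(n\eta)$ for MHR and $O(\sqrt{n\eta})$ for regular values, from $\tilde O(\eta^{-2})$ samples. Their algorithm takes $\eta$ as input, and they leave the required sample size open. Our criterion for an unknown radius is that of Rieder, Kohl and Ruckdeschel (2008).

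**Considered learners:** The *Pareto-guarded auction* (PGA) maximizes empirical profit over those prices whose markup is compatible with a generalized Pareto tail. The *pooled winsorized auction* (PWA), used for regular values, first caps all observations at a common order statistic.

**Contribution of this article:** Theorem 4.1 gives the minimax loss for every shape $\xi=1-\alpha\in[-1,1)$, without logarithmic gaps and without restrictions on $n$, $m$, $\eta$. It has three consequences.

1. For $0<\alpha<1$, the exponent of $1/\varepsilon$ in the sample bound drops from $3$ to $3/2$.
2. The number of samples per bidder is bounded in $n$ exactly when $\alpha\ge1$. This bound is polynomial in $1/\varepsilon$ exactly when $\alpha>1$, and of single-bidder order exactly when $\alpha\ge5/3$.
3. For $\alpha>0$, one learner is rate-optimal at all radii.

Theorem 4.2 shows that the last statement fails at $\alpha=0$ and gives the exact order of the cost. The main tool for Theorem 4.1 is Lemma 2.1(a), a deterministic inequality that charges the loss of a matroid auction to single-bidder pricing problems.

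**Structure of the paper:** Section 2 defines the ideal model and its neighborhoods, and Section 3 the criteria. Section 4 introduces the learners, states the theorems and summarizes the rates. Section 5 concludes. Appendix A states the estimates behind the rates, and Appendix B contains all proofs.

## 2 Model Setting

We write $\lesssim$ and $\asymp$ for inequalities up to constants depending only on $\xi$.

### 2.1 Auctions

There are $n$ bidders with independent values $V_i\ge0$. The sets of bidders that can be served together are the independent sets of a known matroid without loops. Rank one corresponds to a single item. An *auction* is a possibly randomized mechanism that is dominant-strategy truthful and individually rational. Its expected revenue is $\mathrm{Rev}$, and the optimal revenue is $\mathrm{OPT}$.

For $w\in\mathbb R^n$ let $W(w)$ be the largest weight of an independent set. It is attained by the greedy set $B(w)$, obtained by scanning the strictly positive weights in decreasing order with ties broken by index. Let $x(w)$ be the indicator vector of $B(w)$.

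An element of positive weight is selected exactly when its predecessors do not span it. Hence there is a half-line $H_i(w)\subset(0,\infty)$, depending only on $w_{-i}$ and with endpoint $\tau_i(w)\le\max_j(w_j)_+$, such that
$$
x_i(w)=\mathbf 1\{w_i\in H_i(w)\},\qquad H_i(w')\subset H_i(w)\ \text{ if } w\le w',\qquad W(w)=W(0,w_{-i})+(w_i-\tau_i(w))_+ . \tag{2.1}
$$

**Lemma 2.1.**

(a) For $w,w'\in\mathbb R^n$ let $\overline w=w\vee w'$, $\underline w=w\wedge w'$ and $\chi_i(H)=\mathbf 1\{\overline w_i\in H,\ \underline w_i\notin H\}$. Then
$$
W(w)-w\cdot x(w')\le\sum_i(\overline w_i-\underline w_i)\big[\chi_i(H_i(\overline w))+\chi_i(H_i(\underline w))\big].
$$

(b) If $0\le w'\le w$, then $W(w')\le\sum_{i\in B(w)}\max\{w_i',\tau_i(w)\}$.

Part (b) is a pointwise form of the strong revenue monotonicity of Devanur et al. (2016); see also Chen et al. (2022).

Given nondecreasing *scores* $s_i$, the *score auction* serves $B(s_1(b_1),\dots,s_n(b_n))$ at bids $b_1,\dots,b_n$. It charges each winner the infimum of her winning bids, and is therefore truthful and individually rational.

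### 2.2 Strongly Regular Distributions

Fix $\xi\in[-1,1]$ and let $\alpha=1-\xi$. Put
$$
y(q)=(q^{-\xi}-1)/\xi ,
$$
with limits understood at $\xi=0$ here and below. For $U$ uniform on $(0,1)$, $y(U)$ is generalized Pareto with shape $\xi$.

The class $\mathcal F_\xi$ consists of the laws of $V=v(U)$, where $v=g\circ y$ and $g$ is nonnegative, continuous, nondecreasing and concave. For $\xi=1$ we also require $qv(q)\to0$ as $q\to0$, which is automatic for $\xi<1$. An atom can occur only at the top of the support. The classes increase with $\xi$.

Write $S(b)=P(V\ge b)$. The *virtual value* is $\varphi=\varphi(U)$, where almost everywhere
$$
\varphi(q)=(qv(q))'=g(y)-(1+\xi y)g'(y),\qquad y=y(q).
$$
As a function of $y$, $\varphi-\alpha v$ has differential $-(1+\xi y)\,dg'(y)$. Concavity of $g$ thus says that $\varphi-\alpha v$ is nonincreasing in $q$, which is $\alpha$-strong regularity; compare Schweizer and Szech (2019). For $\xi<0$ it says that $S^{-\xi}$ is concave on the support, the generalized concavity of Caplin and Nalebuff (1991).

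By Myerson (1981), an auction with allocation probabilities $x_i$ satisfies
$$
\mathrm{Rev}\le E\sum_i\varphi_ix_i,\qquad\text{and}\qquad \mathrm{OPT}=E\,W(\varphi). \tag{2.2}
$$
In a score auction each bidder faces a posted price given the other bids. Since $\int_0^q\varphi=qv(q)$, we obtain, with $s_i=s_i(V_i)$,
$$
\mathrm{Rev}=E\sum_i\big[\varphi_ix_i(s)-r_i(H_i(s))\big],\qquad r_i(H)=\big(v_i(1)-\inf\{b:s_i(b)\in H\}\big)_+ . \tag{2.3}
$$
The term $r_i$ accounts for prices below the support.

Define the *markup bound*
$$
\vartheta(q)=\min\Big\{1,\frac{\xi}{1-q^{\xi}}\Big\}\quad(0<q<1),\qquad \vartheta(0)=\xi_+,\qquad \vartheta(q)=1\quad(q\ge1).
$$
It is nondecreasing. On $(0,1]$ it is of order $1$, $1/\log(e/q)$ or $q^{-\xi}$ according as $\xi>0$, $\xi=0$ or $\xi<0$. In particular
$$
\vartheta(\lambda q)\lesssim\lambda\,\vartheta(q)\qquad(\lambda\ge1). \tag{2.4}
$$

The next lemma describes a single bidder who can be served at cost $c$. It collects variants of facts in Cole and Roughgarden (2014), Cole and Rao (2017) and Huang et al. (2018).

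**Lemma 2.2.** Let $\xi<1$, $c\ge0$ and $q=P(\varphi>c)$. If $q=0$, then $V\le c$ almost surely. Otherwise put $p=v(q)$, $u=p-c$ and $\Pi=uq$. Then the following hold.

(a) $S(p)=q$, $\ \Pi=E(\varphi-c)_+=\max_b\,(b-c)S(b)$, and $u\le\vartheta(q)p$.

(b) For $b\ge c$,
$$
\Pi-(b-c)S(b)\ge\tfrac\alpha8\,\Pi\min\{1,(S(b)/q-1)^2\}.
$$
Moreover $\varphi\ge c+\alpha u/16$ on $\{U<q/2\}$.

(c) $E(V-\varphi)\mathbf 1\{V\ge c\}\le E(V-c)_+\lesssim\Pi$.

(d) $V\le\varphi_+/\alpha+C\,E\varphi_+$ and $p\le c/\alpha+C\,E\varphi_+$, where $C=\alpha^{-1/\xi}$.

### 2.3 Deviations from the Ideal Model

For each bidder the learner receives $m$ nonnegative *reports*. At radius $\eta\in[0,1]$ they arise in two steps.

1. An i.i.d. sample is drawn from a law within Kolmogorov distance $\eta$ of the law of $V_i$.
2. At most $\eta m$ of its points are replaced arbitrarily.

The replacement may depend on all distributions and on this bidder's whole sample. The lists of different bidders are independent. We write $\tilde S_i(b)$ for the fraction of reports of bidder $i$ that are at least $b$.

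## 3 Robustness Criteria

### 3.1 Maximal Risk

A *learner* $\mathcal A$ maps the reports to an auction, which is then run on fresh values from the true laws. Its maximal risk is
$$
R_\xi(\mathcal A,\eta)=\sup\,E\big[1-\mathrm{Rev}/\mathrm{OPT}\big].
$$
The expectation is over the reports and the learner's randomness. The supremum is over laws in $\mathcal F_\xi$ with $\mathrm{OPT}>0$ and over contaminations of radius $\eta$. For a single item, let
$$
R^*_\xi(\eta)=\inf_{\mathcal A}R_\xi(\mathcal A,\eta).
$$
Learners in this infimum may depend on $\xi$ and $\eta$.

### 3.2 Efficiency

Following Rieder et al. (2008), we compare a single-item learner that is not told the radius with the best one that is. Its *least favorable efficiency* is
$$
\mathrm{eff}_\xi(\mathcal A)=\inf_{0\le\eta\le1}\frac{R^*_\xi(\eta)}{R_\xi(\mathcal A,\eta)} .
$$

## 4 Learners

Both learners compute for each bidder a price $\hat p(t)$ that is nondecreasing in a cost $t\ge0$. They run the score auction with
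$$
s(b)=\sup\{t\ge0:\hat p(t)\le b\},\qquad\sup\emptyset=0 .
$$
We omit the bidder's index where possible and write $\tilde\pi_t(b)=(b-t)\tilde S(b)$ for the empirical profit.

### 4.1 Strongly Regular Values

**PGA.** Let $\xi<1$. By Lemma 2.2(a), an optimal price with sale probability $q$ has relative markup at most $\vartheta(q)$. We impose this on the learner. Put
$$
h(b)=\big(1-\vartheta(2\tilde S(b))\big)\,b ,
$$
and call $b$ *admissible at cost $t$* if $h(b)\le t\le b$. The function $h$ is nondecreasing, left-continuous and unbounded, so the admissible prices form a compact interval containing $t$. Let $\hat p(t)$ be the largest maximizer of $\tilde\pi_t$ on this interval.

The price $\hat p$ is nondecreasing. Indeed, suppose $t<t'$ and $\hat p(t')<\hat p(t)$. Then both prices are admissible at both costs. Raising the cost reduces the profit of the lower price at least as much as that of the higher one, so $\hat p(t)$ is also a maximizer at $t'$, a contradiction.

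Admissibility also gives
$$
h(b)\le s(b)\le b. \tag{4.1}
$$

**Theorem 4.1.** Let $\xi\in[-1,1)$, $n,m\ge1$, $\eta\in[0,1]$, and
$$
\rho=\sup_{1/n\le q\le1}\ \vartheta(q)\,\min\Big\{1,\ (mq)^{-2/3}+\frac\eta q\Big\}.
$$
For every matroid, $R_\xi(\mathrm{PGA},\eta)\lesssim\rho$. For a single item, $R^*_\xi(\eta)\asymp\rho$. In particular $\mathrm{eff}_\xi(\mathrm{PGA})\gtrsim1$, uniformly in $n$ and $m$.

The formula can be read as follows. A bidder who wins with probability $q$ has about $mq$ relevant reports. Her profit over the competing offer can be collected up to a relative error $(mq)^{-2/3}+\eta/q$, and this profit is at most the fraction $\vartheta(q)$ of her payment.

### 4.2 Regular Values

**PWA.** Fix $a\in(0,1]$ and let $M$ be the $\lceil am\rceil$-th largest of all $nm$ reports. For $t\le M$ let $\hat p(t)$ be the largest maximizer of $\tilde\pi_t$ on $[t,M]$. For $t>M$ let $\hat p(t)=\infty$. This defines $\mathrm{PWA}_a$, an empirical Myerson auction for the reports capped at $M$. Truncation of regular values is also used by Devanur et al. (2016).

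**Theorem 4.2.** Let $\xi=1$.

(a) For every matroid and every $\eta$,
$$
R_1(\mathrm{PWA}_a,\eta)\lesssim a+\frac{n\eta}{a}+\frac{n}{ma^2}.
$$
For a single item, $R^*_1(\eta)\asymp\min\{1,(n/m)^{1/3}+\sqrt{n\eta}\}$.

(b) For a single item and $0<\varepsilon\le1/48$, every learner with $R_1(\mathcal A,0)\le\varepsilon$ has $R_1(\mathcal A,12\varepsilon/n)\ge1/15$.

(c) For $m\ge n$,
$$
\sup_{\mathcal A}\mathrm{eff}_1(\mathcal A)\asymp(n/m)^{1/9}.
$$
This order is attained by $\mathrm{PWA}_a$ with $a=(n/m)^{2/9}$.

Thus a learner that loses only $\varepsilon$ on clean regular data loses a constant fraction at a radius of order $\varepsilon/n$. A learner told this radius would lose only $O(\sqrt\varepsilon)$.

### 4.3 Computational Aspects

For PGA, $\hat p(t)$ is a report or the right endpoint of the admissible interval. This leaves $O(m)$ candidates, each with a profit that is affine in $t$ on an interval. The scores are therefore piecewise affine and can be computed with polynomially many arithmetic operations. For PWA they come from the concave hull of the capped empirical revenue curve.

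### 4.4 Synopsis of the Theoretical Properties

Let $n_1=\min(n,m)$ and $n_2=\min(n,1/\eta)$. The risk $R^*_\xi(\eta)$ has the order of the sum of the second and third columns of Table 1.

| shape | sampling term | contamination term | samples per bidder for loss $\varepsilon$ at $\eta=0$ | best efficiency |
|---|---|---|---|---|
| $\xi=1$ | $(n_1/m)^{1/3}$ | $\sqrt{n_2\eta}$ | $n\varepsilon^{-3}$ | $(n_1/m)^{1/9}$ |
| $0<\xi<1$ | $(n_1/m)^{2/3}$ | $n_2\eta$ | $n\varepsilon^{-3/2}$ | $1$ |
| $\xi=0$ | $(n_1/m)^{2/3}/\log(en_1)$ | $n_2\eta/\log(en_2)$ | $n(\varepsilon\log(en))^{-3/2}$ | $1$ |
| $-\frac23<\xi<0$ | $n_1^{2/3+\xi}m^{-2/3}$ | $n_2^{1+\xi}\eta$ | $\min\{n^{1+3\xi/2}\varepsilon^{-3/2},\varepsilon^{1/\xi}\}$ | $1$ |
| $-1\le\xi\le-\frac23$ | $m^{-2/3}$ | $n_2^{1+\xi}\eta$ | $\varepsilon^{-3/2}$ | $1$ |

**Table 1.** Exact orders. In the fourth column $\varepsilon$ is below a small constant, and for $\xi=0$ below a small multiple of $1/\log(en)$.

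For $\xi=0$, the supremum of the sample complexity over $n$ is $\exp(\Theta(1/\varepsilon))$. For concave demand ($\xi=-1$), the risk is of order $m^{-2/3}+\eta$ for any number of bidders.

**Remark 4.3.** For $\xi\in[0,1]$ and small $n\eta$, the sampling term falls to the order of the contamination term exactly when $m\gtrsim n^{-1/2}\eta^{-3/2}$. For equal radii, this answers the sample-size question of Guo, Jordan and Zampetakis (2021).

## 5 Conclusion

The generalized Pareto shape determines how the difficulty of learning an auction grows with the number of bidders. It also determines whether the contamination radius must be known: not knowing it costs a constant factor for $\xi<1$ and a factor of order $(m/n)^{1/9}$ for $\xi=1$.

PGA takes the shape as input, although for positive shapes any upper bound below $1$ gives the same order. Theorem 4.1 assumes that the bidders' lists are contaminated independently. Our lower bounds are for a single item, and particular matroids can be easier.

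## Appendix A Estimates Behind the Rates

### A.1 Scores of PGA

Consider one bidder with law in $\mathcal F_\xi$, $\xi<1$. Let $s=s(V)$ be her PGA score at a fresh value $V=v(U)$. Expectations are over $U$ and her reports.

**Proposition A.1.** Let $c\ge0$, with $q>0$ and $p$ as in Lemma 2.2. For a constant $C_1$ depending only on $\xi$,
$$
E\Big[|s-\varphi|\,\mathbf 1\{\text{exactly one of }s,\varphi\text{ exceeds }c\}+r\big((c,\infty)\big)\Big]\le C_1\rho\,p\,(q+1/n).
$$

To sum over bidders, we need to replace $pq$ by a quantity that counts only bidders who are actually selected. This is possible after discounting small underestimates.

**Proposition A.2.** Suppose $\epsilon:=128C_1\rho/\alpha\le\alpha/2$. Put
$$
\varphi^\circ=\min\{\varphi,\max(s,\varphi-\epsilon V)\},\qquad \overline w=s\vee\varphi^\circ,\qquad \underline w=s\wedge\varphi^\circ=s\wedge\varphi .
$$
For every half-line $H\subset(0,\infty)$ with endpoint $c$,
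$$
E\big[(\overline w-\underline w)\mathbf 1\{\overline w\in H,\ \underline w\notin H\}+r(H)\big]\lesssim\rho\Big(E\,V\mathbf 1\{\underline w\in H\}+\frac{c+EV}{n}\Big).
$$

### A.2 Least Favorable Distributions

**Proposition A.3.** There is an absolute constant $k>0$ with the following property. Let $\xi\in[-1,1)$, $N\in\{1,\dots,n\}$ and $0<\delta\le1/24$. If $m\alpha^3\delta^3\le kN$ or $\alpha^2\delta^2\le kN\eta$, then
$$
R_\xi^*(\eta)\ge k\,\alpha\,\delta^2\,\vartheta(1/N).
$$

## Appendix B Proofs

We control the reports by the following line-crossing bound. Its reverse-martingale proof is of a classical type; see Shorack and Wellner (1986).

**Lemma B.1.** Let $d=\tilde S-S$ and fix $p\ge0$ and $\gamma\in(0,1]$. There is a random variable $Z\ge0$ with $P(Z>6\eta+z)\le6e^{-m\gamma z}$ for all $z>0$, such that for all $b$
$$
|d(b)|\le Z+\gamma S(b),\qquad |d(b)-d(p)|\le Z+\gamma|S(b)-S(p)|. \tag{B.1}
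$$

**Proof:** Let $G$ be the empirical distribution function of $m$ uniform variables. For $\lambda>-1$, the process
$$
(1+\lambda/x)^{mG(x)}(1+\lambda)^{-m},\qquad (-\lambda)_+<x\le1,
$$
is a nonnegative reverse martingale with mean one, by binomial thinning.

Apply the maximal inequality with $\lambda=z$. Outside an event of probability $e^{-m\gamma z}$, we have $G(x)\log(1+z/x)\le(1+\gamma)z$ for all $x$. Since $\log(1+z/x)\ge z/(x+z/2)$, this gives $G(x)\le(1+\gamma)(x+z/2)$.

With $\lambda=-z$ and $-\log(1-z/x)\le z/(x-z)$ we get, with the same exceptional probability, $G(x)\ge(1-\gamma)(x-z)$. This is trivial for $x\le z$. Hence
$$
P\big(|G(x)-x|>z+\gamma x\text{ for some }x\big)\le2e^{-m\gamma z}.
$$
By rotation and reflection, the same bound holds for the increments of $G$ on either side of a fixed point.

If $S'$ is the survival function of the sampling law, we may assume $|\tilde S-G\circ S'|\le\eta$, and $|S'-S|\le\eta$. Apply the bound at $0$ and on both sides of $S'(p)$. The two perturbations add at most $4\eta+2\gamma\eta\le6\eta$. ∎

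**Proof of Lemma 2.1:** (a) Put $e=\overline w-\underline w$ and $e(A)=\sum_{i\in A}e_i$. Let $D=B(w)\triangle B(w')$, $T=B(\overline w)$ and $T'=B(\underline w)$. By optimality of $B(w')$, the left side is at most
$$
(w-w')\cdot(x(w)-x(w'))\le e(D).
$$
Optimality of $T$ and $T'$ gives $e(T')\le e(T)$, so $e(T'\setminus T)\le e(T\setminus T')$. Therefore
$$
e(D)\le e(D\cap T\cap T')+e\big(D\setminus(T\cup T')\big)+2e(T\setminus T').
$$
An element $i\in D$ is selected for one of $w,w'$ and rejected for the other. By (2.1), $\overline w_i\in H_i(\underline w)$ and $\underline w_i\notin H_i(\overline w)$. Hence $\chi_i(H_i(\overline w))=1$ on the first set, and $\chi_i(H_i(\underline w))=1$ on the second.

For $i\in T\setminus T'$ we have $\overline w_i\in H_i(\overline w)\subset H_i(\underline w)$ and $\underline w_i\notin H_i(\underline w)$, so both indicators equal one. The three sets are disjoint, which proves (a).

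(b) For $t>0$ let $B_t=\{i\in B(w):\max(w_i',\tau_i(w))>t\}$. We show that $B_t$ spans every $j$ with $w_j'>t$. This is clear if $j\in B(w)$. Otherwise $j$ forms a circuit with elements of $B(w)$ of weight at least $w_j$. Each such element $i$ is spanned by the rest of the circuit, so $\tau_i(w)\ge w_j>t$ and $i\in B_t$. Thus
$$
W(w')=\int_0^\infty\operatorname{rank}\{j:w_j'>t\}\,dt\le\int_0^\infty|B_t|\,dt ,
$$
which is the claim. ∎

**Proof of Lemma 2.2:** The identity $\int_0^{q'}(\varphi-c)=q'(v(q')-c)$ gives the case $q=0$ and both formulas for $\Pi$. The function $v$ is strictly decreasing except possibly on an initial interval, where $\varphi=v>c$. Hence $S(p)=q$.

Since $\varphi$ crosses $c$ at $q$, the number $uq^{\xi}$ is a supergradient of $g$ at $y(q)$. As $y(xq)-y(q)=q^{-\xi}y(x)$, this gives
$$
v(xq)-c\le u\,(1+y(x)),\qquad 0<x\le1/q. \tag{B.2}
$$
At $x=1/q$ we get $0\le p-u(1-q^\xi)/\xi$. Together with $u\le p$, this completes (a).

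The function $\psi(x)=x(1+y(x))$ satisfies $\psi(1)=1$, $\psi'(1)=0$ and $\psi''(x)=-\alpha x^{-1-\xi}$. The second derivative is at most $-\alpha/4$ on $(0,2]$, so
$$
\psi(x)\le1-\tfrac\alpha8\min\{1,(x-1)^2\}.
$$
By (B.2), $xq\,(v(xq)-c)\le\Pi\psi(x)$, which proves the first part of (b). Taking $x=1/2$ shows that the mean of $\varphi-c$ over $(q/2,q)$ is at least $\alpha u/16$. Monotonicity of $\varphi$ gives the second part.

For (c), note that $E\varphi\mathbf 1\{V\ge c\}\ge cS(c)$. By (B.2), $E(V-c)_+\le\Pi\int_0^\infty(1+y(x))_+dx$, and the integral is finite.

For (d), let $q_0,p_0$ correspond to $c=0$. Since $g$ is concave, nondecreasing and not identically zero, $V>0$ almost surely. Since $1+y(x)\le0$ for $x\ge\alpha^{-1/\xi}$, (B.2) forces $q_0\ge\alpha^{1/\xi}$. Hence $p_0\le C\,E\varphi_+$. Monotonicity of $\varphi-\alpha v$ gives $V\le p_0+\varphi_+/\alpha$. Letting $U\downarrow q$ gives $p\le p_0+c/\alpha$ when $q<1$. If $q=1$, then $p=p_0$. ∎

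**Proof of Theorem 4.1:** *Upper bound.* If $\epsilon>\alpha/2$ in Proposition A.2, then $\rho\gtrsim1$ and the claim is trivial. Otherwise use $\varphi-\epsilon V\le\varphi^\circ\le\varphi$ in (2.2) and (2.3). Averaging also over the reports,
$$
\mathrm{OPT}-E\,\mathrm{Rev}\le\epsilon\,EW(V)+E\big[W(\varphi^\circ)-\varphi^\circ\cdot x(s)\big]+\sum_iE\,r_i(H_i(s)).
$$
Bound the middle term by Lemma 2.1(a). The half-lines $H_i(\overline w)$, $H_i(\underline w)$ and $H_i(s)$ are independent of the value and the reports of bidder $i$. Proposition A.2 therefore applies conditionally on them.

All three half-lines lie in $H_i(\underline w)$ and have endpoints at most $\max_jV_j\le W(V)$. Also $EV_i\le EW(V)$, and
$$
\sum_iV_i\mathbf 1\{\underline w_i\in H_i(\underline w)\}=V\cdot x(\underline w)\le W(V).
$$
Consequently $\mathrm{OPT}-E\,\mathrm{Rev}\lesssim\rho\,EW(V)$. By Lemma 2.2(d) and Jensen's inequality,
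$$
EW(V)\le EW(\varphi)/\alpha+C\,W(E\varphi_+)\lesssim\mathrm{OPT}.
$$

*Lower bound.* Given $q\in[1/n,1]$, let $N=\lfloor1/q\rfloor$. Let $\delta$ be a small absolute multiple of
$$
\min\big\{1,\max\{(N/m)^{1/3},(N\eta)^{1/2}\}\big\}.
$$
Apply Proposition A.3 and take the supremum over $q$. ∎

**Proof of Theorem 4.2:** (a) Let $Z_i$ be given by Lemma B.1 with $\gamma=a$, and put $Z=\sum_iZ_i$. Then $EZ\lesssim n\eta+n/(ma)$. It suffices to show, for fixed reports, that
$$
1-\mathrm{Rev}/\mathrm{OPT}\le4a+12Z/a. \tag{B.3}
$$
We may assume $a\le1/4$ and $Z\le a/2$.

*The cap.* Put $a_i=P(V_i>M)$. The definition of $M$ and (B.1) give $\sum_iS_i(M)\ge a/3$ and $\sum_ia_i\le2a$. Offering one unit at price $M$ shows that $\mathrm{OPT}\ge M(1-e^{-a/3})\ge Ma/4$.

*Revenue of the learned auction.* Let $\tilde\Pi_i(t)$ be the empirical profit of $\hat p_i(t)$, and zero for $t>M$. For $t\le M$, the envelope theorem gives $\tilde\Pi_i(t)=\int_t^M\tilde S_i(\hat p_i(t'))\,dt'$. For almost all $t\le M$,
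$$
P(s_i>t)=S_i(\hat p_i(t))\ge\big(\tilde S_i(\hat p_i(t))-Z_i\big)_+/(1+a).
$$
By quantile coupling there is $s_i'\in[0,s_i]$, a function of $U_i$, whose survival function equals the right side almost everywhere on $[0,M]$. Then
$$
\frac{\tilde\Pi_i(t)}{1+a}-MZ_i\le E(s_i'-t)_+\le\frac{\tilde\Pi_i(t)}{1+a}\qquad(t\ge0). \tag{B.4}
$$
Fix the other bids and let $\tau=\tau_i(s)$. Since $\hat p_i$ takes finitely many values, bidder $i$ wins exactly when $V_i\ge P$, where $P$ is a one-sided limit of $\hat p_i$ at $\tau$. If $\tau<M$, this price maximizes the empirical profit at cost $\tau$. By (B.1) and (B.4), her expected payment in excess of $\tau$ is
$$
(P-\tau)S_i(P)\ge E(s_i'-\tau)_+-MZ_i .
$$
For $\tau\ge M$ the same lower bound on the excess is trivial. Summing and using Lemma 2.1(b),
$$
\mathrm{Rev}\ge E\sum_i\big[x_i(s)\tau_i(s)+(s_i'-\tau_i(s))_+\big]-MZ\ge EW(s')-MZ.
$$

*Comparison with capped values.* The virtual value $\varphi_i^M$ of $V_i\wedge M$ equals $M$ on $\{U_i<a_i\}$ and $\varphi_i$ elsewhere. For $t\le M$ we have $E(\varphi_i^M-t)_+=\max_{t\le b\le M}(b-t)S_i(b)$. Hence (B.1) and (B.4) give, for all $t\ge0$,
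$$
E(s_i'-t)_+\ge(1-2a)\,E(\varphi_i^M-t)_+-2MZ_i .
$$
Replace the $s_i'$ one at a time by $\varphi_i^M$ multiplied by independent Bernoulli$(1-2a)$ variables. The last identity in (2.1) then yields
$$
EW(s')\ge(1-2a)\,EW(\varphi^M)-2MZ.
$$

*Cost of capping.* Let $J=\{i:U_i<a_i\}$. Since $qv_i(q)$ is concave and nonnegative, $E(\varphi_i)_+\mathbf 1\{U_i<a_i\}\le Ma_i/(1-a_i)$. Also, $(\varphi_i)_+\mathbf 1\{U_i\ge a_i\}$ is stochastically smaller than $(\varphi_i)_+$ conditioned on $U_i\ge a_i$. Thus
$$
\mathrm{OPT}\le E[W(\varphi)\mid J=\emptyset]+M\sum_i\frac{a_i}{1-a_i}.
$$
Multiplied by $P(J=\emptyset)$, the right side is at most the contribution of the event $|J|\le1$ to $EW(\varphi^M)$. So $EW(\varphi^M)\ge(1-2a)\mathrm{OPT}$. Altogether $\mathrm{Rev}\ge(1-4a)\mathrm{OPT}-3MZ$, which gives (B.3).

*Minimax risk.* Let $\beta=\min\{1/2,(n/m)^{1/3}+\sqrt{n\eta}\}$. The choice $a=\beta$ gives $R_1^*(\eta)\lesssim\beta$. For the converse, apply Proposition A.3 to $\mathcal F_{1-\beta}\subset\mathcal F_1$, with $N=n$ and $\delta$ a small absolute constant. For this shape $\vartheta\ge1/2$.

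(b) Take $N'=\max(1,n-1)$ *active* bidders and, if $n\ge2$, one bidder with constant value $n-1$. Let $F^z$ be the law of $1/\max(U,z)-1$. It lies in $\mathcal F_1$, with virtual value $1/z-1$ on $\{U<z\}$ and $-1$ elsewhere. If all active bidders have law $F^z$, then $\mathrm{OPT}\le2n$.

Put $z=\varepsilon/n$ and $\eta=12z\le1/(4n)$. Draw all reports of active bidders from $F^z$. This is allowed at radius $0$ if their true law is $F^z$, and at radius $\eta$ if it is $F^\eta$.

Let $\mu_i$ be the probability that active bidder $i$ wins with bid $1/\eta-1$, given that $U_j>\eta$ for all other active bidders. It is the same under both laws. The conditioning event has probability at least $3/4$.

Under $F^z$, consider the event that also $z<U_i<\eta$. Serving $i$ then loses virtual surplus $n$, and by monotonicity of truthful allocations she is served with probability at least $\mu_i$. These events are disjoint, so (2.2) gives
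$$
n\cdot11z\cdot\tfrac34\sum_i\mu_i\le2n\varepsilon .
$$
Hence $\sum_i\mu_i\le n/4\le N'/2$.

Under $F^\eta$, failing to serve $i$ when she alone has $U_i<\eta$ loses at least $1/\eta-n\ge3/(4\eta)$. The total loss is at least $\frac9{16}\sum_i(1-\mu_i)\ge9n/64$, which exceeds $\mathrm{OPT}/15$.

(c) Put $\nu=(n/m)^{1/3}$. For $a=\nu^{2/3}$, part (a) gives
$$
R_1(\mathrm{PWA}_a,\eta)\lesssim\min\{1,a+n\eta/a\}\lesssim a^{-1/2}\min\{1,\nu+\sqrt{n\eta}\}.
$$
The efficiency is therefore at least of order $\nu^{1/3}$.

Conversely, let $\mathcal A$ have efficiency $f\in(0,1]$. By (a), $R_1(\mathcal A,0)\le\varepsilon:=C\nu/f$ for an absolute $C\ge1$. If $\varepsilon>1/48$, then $f\lesssim\nu\le\nu^{1/3}$. Otherwise (b) and (a) give
$$
f\le15R_1^*(12\varepsilon/n)\lesssim\sqrt\varepsilon ,
$$
so $f^3\lesssim\nu$. ∎

### Proofs of the Propositions in Appendix A

**Proof of Proposition A.1:** Write $E_U$ for expectation given the reports. Put $\hat p=\hat p(c)$ and
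$$
L=E_U\Big[|s-\varphi|\,\big|\mathbf 1\{V\ge\hat p\}-\mathbf 1\{\varphi>c\}\big|\Big]+(v(1)-\hat p)_+ .
$$
It suffices to prove $EL\lesssim\rho p(q+1/n)$ for every $c$. Indeed, as $c'\downarrow c$, the indicator $\mathbf 1\{V\ge\hat p(c')\}$ tends to $\mathbf 1\{s>c\}$ and $\hat p(c')$ tends to $\inf\{b:s(b)>c\}$. The corresponding values of $q$ and $p$ converge as well, so Fatou's lemma applies.

Fix $q_1\in(0,1)$ with $\vartheta(q_1)<1$. Let $\gamma_0=q_1/4$ and $\gamma=\min\{\gamma_0,(mq)^{-1/3}\}$, and take $Z$ from Lemma B.1.

*Step 1: a bound valid for all reports.* On $\{V\ge\hat p,\ \varphi\le c\}$ we have $\varphi\le c\le s\le V$. By Lemma 2.2(c), this event and the last term of $L$ contribute at most $2E(V-c)_+\lesssim\vartheta(q)pq$.

On $\{V<\hat p,\ \varphi>c\}$ we have $V\ge p$, and (4.1) gives $0\le\varphi-s\le\vartheta(2\tilde S(p))V$. Moreover $\tilde S(p)\le2q+Z$ and $EV\mathbf 1\{\varphi>c\}\lesssim pq$. Thus
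$$
L\lesssim pq\,\vartheta(q+Z). \tag{B.5}
$$

*Step 2: the learned markup.* In Steps 2–4 assume $Z\le\gamma_0q$, and put $\bar u=\vartheta(q)p\ge u$. Then $q\le2\tilde S(p)\le3q$, so $p$ is admissible at $c$ by Lemma 2.2(a).

We claim that $\hat p-c\lesssim\bar u$. This is clear if $\hat p\le p$, so let $\hat p>p$.

- If $2\tilde S(\hat p)\le q_1$, admissibility gives $\hat p\le c/(1-\vartheta(q_1))$ and $\hat p-c\le\vartheta(3q)\hat p\lesssim\bar u$.
- Otherwise (B.1) gives $S(\hat p)\ge q_1/8$, and $\hat p-c\le\Pi/S(\hat p)\lesssim u$.

*Step 3: the profit lost at cost $c$.* Put
$$
\ell=\Pi-(\hat p-c)S(\hat p)\ge0,\qquad \tilde\ell=\tilde\pi_c(\hat p)-\tilde\pi_c(p)\ge0 ,
$$
so that $\ell+\tilde\ell=(\hat p-c)d(\hat p)-u\,d(p)$. Let $x=S(\hat p)/q$ and $\omega=\min\{1,|x-1|\}$.

If $x<1/2$, the first inequality in (B.1) gives $\ell+\tilde\ell\le(\hat p-c+u)Z+2\gamma\Pi$.

If $x\ge1/2$, then $\hat p-c=(\Pi-\ell)/(xq)\le u/x$ and $|x-1|/x\le2\omega$. Hence $|\hat p-p|\le\min\{u,\,2\omega u+2\ell/q\}$, and (B.1) gives
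$$
\ell+\tilde\ell=(\hat p-c)\big(d(\hat p)-d(p)\big)+(\hat p-p)d(p)\le3uZ+4\gamma\omega\Pi+2\gamma\ell .
$$
In both cases $\ell+\tilde\ell\le C\bar uZ+4\gamma\omega\Pi+\ell/2$, with $C$ depending only on $\xi$. By Lemma 2.2(b), $4\gamma\omega\Pi\le\ell/4+128\gamma^2\Pi/\alpha$. Therefore
$$
\ell+\tilde\ell\lesssim\bar u\,(Z+\gamma^2q). \tag{B.6}
$$

*Step 4: from profits to scores.* Where the two indicators in $L$ differ, $|s-\varphi|=|\varphi-c|+|s-c|$. The part $|\varphi-c|$ and the last term of $L$ add up to $\ell$. Since $s>t$ implies $V\ge\hat p(t)$, and $s<t$ implies $V<\hat p(t)$, we get
$$
L\le\ell+\int_c^\infty\big(S(\hat p(t))-q\big)_+dt+\int_0^c\big(q-S(\hat p(t))\big)_+dt .
$$
By monotonicity, at most one of the integrands is somewhere positive, and then it is positive on an interval $J$ containing $c$ as an endpoint.

- If it is the first, then $c\le t\le\hat p(t)<p$ on $J$, so $|J|\le u$.
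- If it is the second, then $\hat p(t)>p$ and $h(p)\le t\le c$ on $J$, so $|J|\le\vartheta(3q)p$.

In either case $|J|\lesssim\bar u$, and $p$ is admissible throughout $J$.

For $t\in J$ let $\Delta(t)=|\tilde S(\hat p(t))-\tilde S(p)|$ and $e(t)=\tilde\pi_t(\hat p(t))-\tilde\pi_t(p)\ge0$. If $t'\in J$ is farther from $c$ than $t$, then in either case $\hat p(t')$ is admissible at $t$. Hence
$$
e(t)\ge e(t')+|t'-t|\,\Delta(t').
$$
The function $\Delta$ is monotone on $J$, so summing over fine partitions gives $\int_J\Delta\le e(c)=\tilde\ell$. By (B.1), $|S(\hat p(t))-q|\le2\Delta(t)+2Z$. With (B.6),
$$
L\le\ell+2\tilde\ell+2Z|J|\lesssim p\,\vartheta(q)(Z+\gamma^2q). \tag{B.7}
$$

*Step 5: expectation.* Let $z=\eta+1/(m\gamma)$, so that $\gamma^2q\le z$. Use (B.7) if $Z\le\gamma_0q$ and (B.5) otherwise. In all cases
$$
L\lesssim p\,\vartheta(q+Z)\min\{q,Z+z\}.
$$
The second moment of $Z/z$ is bounded, so (2.4) yields $EL\lesssim p\,\vartheta(q+z)\min\{q,z\}$.

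Put $\kappa=\eta+1/m$ and $q'=\max\{q,1/n\}$. Then $z\lesssim\kappa+q^{1/3}m^{-2/3}\lesssim\kappa+q$. If $\kappa\le q'$, we obtain
$$
EL\lesssim p\,q'\,\vartheta(q')\min\{1,(mq')^{-2/3}+\eta/q'\}\le\rho\,p\,q'.
$$
If $\kappa>q'$, the point $\min\{\kappa,1\}$ in the definition of $\rho$ shows that $\rho\ge\vartheta(\kappa)$. Hence $EL\lesssim pq\,\vartheta(\kappa)\le\rho pq$. ∎

**Proof of Proposition A.2:** It suffices to treat $H=(c,\infty)$. Closed half-lines follow by letting $c'\uparrow c$, with Fatou's lemma on the left and dominated convergence on the right.

Put $A=EV\mathbf 1\{s\wedge\varphi>c\}$. The left side is at most $\Lambda^-+\Lambda^+$, where
$$
\Lambda^-=E(\varphi-s)\mathbf 1\{s\le c<\varphi-\epsilon V\},\qquad \Lambda^+=E\big[(s-\varphi)\mathbf 1\{\varphi\le c<s\}+r(H)\big].
$$

*Underestimation.* The function $\varphi-\epsilon v$ is nonincreasing. Let $q'=P(\varphi-\epsilon V>c)$, which we may assume positive. Put $p'=v(q')$ and $c'=c+\epsilon p'$. Up to null sets,
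$$
\{\varphi-\epsilon V>c\}=\{U<q'\}=\{\varphi>c'\}.
$$
Proposition A.1 at $c'$ gives $\Lambda^-\le C_1\rho p'(q'+1/n)$. On $\{U<q'\}$, either $s\wedge\varphi>c$, or $s\le c$ and $\varphi-s>\epsilon V$. Hence
$$
p'q'\le EV\mathbf 1\{U<q'\}\le A+\Lambda^-/\epsilon .
$$
Since $C_1\rho/\epsilon\le1/2$, it follows that $\Lambda^-\le2C_1\rho(A+p'/n)$. Lemma 2.2(d) and $\epsilon\le\alpha/2$ give $p'\lesssim c+EV$.

*Overestimation.* Let $q,p,u$ correspond to $c$. If $q=0$, then $\Lambda^+=0$. Otherwise $p\lesssim c+EV$, and there are three cases.

1. If $q\le1/n$, Proposition A.1 gives $\Lambda^+\le2C_1\rho p/n$.

2. Suppose $u\le\epsilon p$. Given the reports, the contribution to $\Lambda^+$ is at most $2E(V-c)_+\lesssim\epsilon pq$. It vanishes unless $s(p)>c$, and in that case $E_UV\mathbf 1\{s\wedge\varphi>c\}\ge pq$. Thus $\Lambda^+\lesssim\epsilon A$.

3. Suppose $u>\epsilon p$ and $q>1/n$. Lemma 2.2(b) and Proposition A.1 give
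$$
\frac{\alpha u}{16}\,P(s\le c,\ U<q/2)\le2C_1\rho pq .
$$
By the choice of $\epsilon$, this probability is at most $q/4$. So $A\ge pq/4$, and Proposition A.1 gives $\Lambda^+\le8C_1\rho A$. ∎

**Proof of Proposition A.3:** As in Guo, Huang and Zhang (2019), we let bidders with one of two similar laws compete with a bidder of constant value. All constants in this proof are absolute.

*Construction.* Let $q_*=\alpha^{1/\xi}$, so that $\alpha/4\le q_*\le\min\{\alpha,1/2\}$. Put
$$
q=q_*/N,\qquad u=q^{-\xi}=N^\xi/\alpha,\qquad c=y(1/N),\qquad y_0=y(q)=c+u .
$$
The generalized Pareto law has virtual value $\alpha y-1$, which equals $c$ at $y_0$. Write $y=y_0+u\delta(t-1)$ and define, for $\sigma=\pm1$,
$$
G_\sigma(t)=\max\{0,\ 2t,\ t+(1+\sigma t)/2\},\qquad g_\sigma(y)=y-\alpha u\delta^2G_\sigma(t).
$$
Each $g_\sigma$ is concave, with $g_\sigma(0)=0$ and slope in $[1-2\alpha\delta,1]\subset[5/6,1]$. It defines a law $F_\sigma\in\mathcal F_\xi$.

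Take $N'=\max(1,N-1)$ *active* bidders with laws $F_{\sigma_i}$, where the signs are independent and uniform. If $N\ge2$, add one bidder with constant value $c$. If $N=1$, then $c=0$. All remaining bidders have value $0$. Since $g_\sigma(y)\le y$,
$$
\mathrm{OPT}\le c+Nuq\le y(1/N)+N^\xi\le2N^\xi/\vartheta(1/N). \tag{B.8}
$$

*The two laws are close.* The functions $g_+$ and $g_-$ agree outside the window $|t|\le1$. On the window, the generalized Pareto survival function lies in $[q,1.1q]$. Its density lies in $[0.9,1.2]\,q/u$ and has logarithmic derivative at most $3/u$ in absolute value.

The inverses of $g_+$ and $g_-$ differ by at most $2\alpha u\delta^2$. Hence the densities of $F_+$ and $F_-$ differ only on a set of probability $O(q\delta)$, and there by a factor $1+O(\alpha\delta)$. Their squared Hellinger distance is $O(\alpha^2\delta^3q)=O(\alpha^3\delta^3/N)$. Their Kolmogorov distance is $O(\alpha\delta^2q)=O(\alpha^2\delta^2/N)$.

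Under the first hypothesis, use clean reports. Under the second, draw the reports of all active bidders from $F_+$. For small $k$, flipping one sign then changes the law of the reports by at most $1/2$ in total variation.

*The two laws require different allocations.* For $|t|\le1/4$ we have $G_\sigma'=1+\sigma/2$ and
$$
\varphi_\sigma-c=\alpha u\delta\big[t+\sigma/2-\delta G_\sigma+\xi\delta(t-1)G_\sigma'\big].
$$
The last two terms in the bracket total at most $3\delta\le1/8$ in absolute value. So $\sigma(\varphi_\sigma-c)\ge\alpha u\delta/8$.

Under both laws, values in $I=y_0+u\delta\,[-9/8,-7/8]$ come from $|t|\le1/4$ and have density at least $0.9q/u$. Below $b_0=y_0-2u\delta$, the two laws coincide and have virtual value less than $c$.

For an active bidder $i$, the event that all other active values are below $b_0$ has probability at least $1-1.1Nq\ge1/3$. Let $\mu_i$ be her winning probability in the learned auction, conditional on this event, when her bid is uniform on $I$. It depends on the learned auction but not otherwise on the signs. Put $e_i=1-\mu_i$ if $\sigma_i=1$ and $e_i=\mu_i$ otherwise.

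The events that $V_i\in I$ and all other active values are below $b_0$ are disjoint for different $i$. By (2.2),
$$
\mathrm{OPT}-\mathrm{Rev}\ge\frac{\alpha u\delta}{8}\cdot\frac13\cdot\frac{0.9\,q\delta}{4}\sum_ie_i .
$$
As in Assouad's lemma (Tsybakov 2009), the total variation bound gives $Ee_i\ge1/4$. Since $N'\ge N/2$ and $\alpha uq\ge\alpha N^{\xi-1}/4$, the expected loss is at least an absolute multiple of $\alpha\delta^2N^\xi$. Dividing by (B.8) proves the claim. ∎

## References

Caplin, A. and Nalebuff, B. (1991). Aggregation and imperfect competition: on the existence of equilibrium. *Econometrica* 59.

Chen, Z., Huang, Z., Majdi, D. and Yan, Z. (2022). Strong revenue (non-)monotonicity of single-parameter auctions. arXiv:2205.08062.

Cole, R. and Rao, S. (2017). Applications of α-strongly regular distributions to Bayesian auctions. *ACM Trans. Econ. Comput.* 5.

Cole, R. and Roughgarden, T. (2014). The sample complexity of revenue maximization. *STOC*. arXiv:1502.00963.

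Devanur, N. R., Huang, Z. and Psomas, C.-A. (2016). The sample complexity of auctions with side information. *STOC*. arXiv:1511.02296.

Dhangwatnotai, P., Roughgarden, T. and Yan, Q. (2015). Revenue maximization with a single sample. *Games Econ. Behav.* 91.

Feng, Y. and Jin, Y. (2024). Beyond regularity: simple versus optimal mechanisms, revisited. arXiv:2411.03583.

Guo, C., Huang, Z. and Zhang, X. (2019). Settling the sample complexity of single-parameter revenue maximization. *STOC*. arXiv:1904.04962.

Guo, W., Jordan, M. I. and Zampetakis, M. (2021). Robust learning of optimal auctions. *NeurIPS*. arXiv:2107.06259.

Huang, Z., Mansour, Y. and Roughgarden, T. (2018). Making the most of your samples. *SIAM J. Comput.* 47.

Jin, Y., Tang, W., Wang, Y. and Zhang, M. (2026). Query-sample tradeoffs for revenue maximization. arXiv:2611.31982.

Myerson, R. B. (1981). Optimal auction design. *Math. Oper. Res.* 6.

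Rieder, H., Kohl, M. and Ruckdeschel, P. (2008). The cost of not knowing the radius. *Stat. Methods Appl.* 17.

Schweizer, N. and Szech, N. (2019). Performance bounds for optimal sales mechanisms beyond the monotone hazard rate condition. *J. Math. Econ.* 82.

Shorack, G. R. and Wellner, J. A. (1986). *Empirical Processes with Applications to Statistics*. Wiley.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
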